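# Private Blotto Without the Trade-off: Stable and Representative Self-Selection via a Randomized Outcome Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that ask volunteers to label posts cannot tell them which posts to label, and biased volunteers will go where they have the most influence. Donahue and Kleinberg modeled this as the Private Blotto game. With two viewpoints they found a trade-off: the median outcome allows stable arrangements that waste a constant fraction of all effort, while the mean outcome may have no stable arrangement. We show that a randomized outcome function removes this trade-off for any number of viewpoints in $[0,1]$ and any item weights. It uses only an item's own labels, the item's weight and the number of agents, and it may leave an understaffed item unlabeled. Under this rule, selfish moves always lead to a stable arrangement. Suppose there are $N$ agents, $M$ items and $T$ distinct viewpoints, and an unlabeled item has a fixed cost of at least $1/2$. Then every stable arrangement has misallocated effort $O(\min\{TM,\sqrt{MN}\})$. On average over nonempty items, the participants' mean opinion is within $O(M/N)$ of the population's, whereas random assignment gives order $\sqrt{M/N}$. Every coarse correlated equilibrium has expected misallocated effort $O(\sqrt{MN})$, which no rule treating equal items alike can improve. We also determine limits of deterministic rules. For two viewpoints and equal weights, we characterize the neutral, population-independent rules that guarantee both stability and balance. For three viewpoints and three equal items, every deterministic rule that responds to clear majorities allows either cycles of selfish moves or stable arrangements that waste $\Omega(N)$ effort.

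## 1 Introduction

Tools such as Community Notes rely on users to annotate posts [Wojcik et al., 2022]. These users choose which posts to work on, and their choices are partisan [Allen et al., 2022]. The rule that combines labels therefore does two jobs: it produces a verdict on each post, and it determines who shows up to label it. Donahue and Kleinberg [2023] isolated the second job in the following game.

**Definition 1 (Private Blotto, informal).** Each of $N$ agents has a bias and joins one of $M$ items. An outcome function turns the biases present on an item into a label. Every agent wants the labels on all items to be close to her own bias.

Their motivating question is how a platform should choose the outcome function so that human time is well spent. They analyzed two candidates, mainly for two types of agents, and each has a defect. With the median, large populations have stable arrangements, but these can pile a constant fraction of the agents onto one item. With the mean, stable arrangements are nearly even, but arbitrarily large populations can have none. Their results leave the designer choosing between stability and efficient use of effort.

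**Designing the outcome function.** We ask whether that choice is necessary. For one item there is no issue, but with several the game contains a pursuit: one side wants to meet its opponents, and the other wants to avoid them. A good outcome function must remove this pursuit and still give every viewpoint a reason to spread out. It must also do so without knowing the distribution of viewpoints.

We show that a simple rule does all of this. Flip a coin to choose an end of the opinion scale, draw a random depth $R$, and publish the $R$-th label from that end. If there are fewer than $R$ labels, publish nothing. With the right distribution for $R$, agents with opposing views act as though they were cooperating to form a stratified sample on every item.

### 1.1 Motivating examples and further related work

In crowdsourced fact-checking, a platform wants each post to receive attention in proportion to its importance, from a group that resembles the whole pool of raters. The same goal arises when members of an assembly choose their own committees. If participants could be assigned, a lottery would be the natural method. We use it as a benchmark.

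Besides Donahue and Kleinberg [2023], two papers are close to ours. Aziz et al. [2022] study the Random Rank mechanism, which publishes a uniformly random order statistic of a fixed electorate. Our rule agrees with it on an exactly staffed item. The difference is that our distribution of depths does not adapt to the item's turnout, which is what produces stability. Ben-Porat and Tennenholtz [2018] obtain a potential game among content providers from a randomized recommender that sometimes shows nothing. Their players seek exposure, while ours care about outcomes on all items, including those they do not join. Appendix A discusses other work and the sources of our techniques.

### 1.2 Overview of results

Section 3 proves our main result, Theorem 1. For all biases in $[0,1]$ and all weights, the random-depth rule makes Private Blotto a potential game. If the cost of an unlabeled item is a constant $c\ge 1/2$, every stable arrangement is close to proportional and close to representative. The theorem also covers like-minded coalitions, mixed equilibria and learning. Thus one rule handles weights, a continuum of biases, coordination within a type and mixed strategies, all of which Donahue and Kleinberg raise as extensions.

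Section 4 explains the rule's unusual features, mostly for equal weights. Theorem 2 characterizes the neutral two-type rules, independent of $N$ and $M$, that guarantee stability and balance when $c\ge1/2$. None of them fully adopts a unanimous opinion, and none resembles the median. Theorem 3 shows that with three types and three items, no deterministic rule that responds to clear majorities can avoid both cycles and linear waste.

## 2 Model

There are $M\ge2$ items, with weights $w_j>0$ summing to $1$. There are $N$ agents, with biases $\beta_1,\dots,\beta_N\in[0,1]$ taking $T$ distinct values. An *arrangement* places each agent on one item. Let $S_j$ be the multiset of biases on item $j$, and let $n_j=|S_j|$. The item's *quota* is $K_j=w_jN$, which need not be an integer. We write $z_+=\max\{z,0\}$.

### 2.1 Outcome functions

A deterministic outcome function maps a nonempty multiset of biases to a label in $[0,1]$. This is the class considered by Donahue and Kleinberg. We also allow randomized outcome functions, which return a lottery over labels and the option of publishing no label. Empty items are always unlabeled.

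### 2.2 Agent cost

An agent with bias $x$ pays $|x-y|$ on an item labeled $y$, and pays $c\ge0$ on an unlabeled item. Let $C_j(x)$ be her expected cost on item $j$. Her total cost is $\sum_jw_jC_j(x)$. For two types at $0$ and $1$, the condition $c\ge1/2$ is the assumption that Donahue and Kleinberg make when $N\ge M$.

**Definition 2 (Stability).** An arrangement is *stable* if no agent can strictly lower her cost by changing items. The game is *acyclic* if there is no cycle of strictly improving moves. A distribution over arrangements is a *coarse correlated equilibrium* if no agent can lower her expected cost by committing in advance to one item.

Coarse correlated equilibria include stable arrangements, mixed Nash equilibria and the limiting empirical play of no-regret learners.

For $I\subseteq[0,1]$, let $n_j(I)$ count the agents on item $j$ with bias in $I$. Let $\rho(I)$ be the fraction of all agents with bias in $I$.

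**Definition 3 (Misallocated effort).** Put $\operatorname{dev}(I)=\sum_j|n_j(I)-\rho(I)K_j|$. The misallocated effort of an arrangement is
$$W=\int_0^1\Big(\operatorname{dev}([0,t])+\operatorname{dev}((t,1])\Big)\,dt .$$

For two types at $0$ and $1$, this is the definition of Donahue and Kleinberg. In general it averages their measure over all ways of cutting the scale into two sides.

## 3 Arbitrarily many types: the random-depth outcome

Let $\varphi(y)=(1-y)_+^2$ and $\psi_j(m)=\varphi(m/K_j)$.

**Definition 4 (Random-depth outcome).** On item $j$, draw a positive integer $R$ with $\Pr[R>m]=\psi_j(m)$ for $m=0,1,\dots$. If $n_j<R$, publish nothing. Otherwise publish the $R$-th largest or the $R$-th smallest element of $S_j$, each with probability $1/2$.

The rule has a simpler description when $n_j\le K_j$. For $r\le K_j$ we have $\Pr[R=r]=(2K_j+1-2r)/K_j^2$, so every rank is published with the same probability $(2K_j-n_j)/K_j^2$. The rule thus publishes a uniformly random participant's label with probability $1-(1-n_j/K_j)^2$. An item at 90% of its quota is labeled 99% of the time. With two types and $n_j=K_j$, the costs are exactly those of the mean outcome.

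Agents also have no reason to misreport. For each coin and depth, reports do not affect whether a label appears, and the label is an order statistic [Moulin, 1980].

To measure representativeness, let $\mu_j$ be the mean of $S_j$ and $\mu$ the mean of all biases. Let
$$d(x)=\frac1N\sum_k|x-\beta_k|$$
be the cost to viewpoint $x$ of a label drawn from the entire population.

**Theorem 1.** *Use the random-depth outcome, with any $N$, $M$, weights and biases in $[0,1]$.*

1. **Stability.** *For every $c\ge0$ the game has an exact potential, so it is acyclic. It has a stable arrangement in which no group of agents sharing a bias can gain by moving jointly.*

*If $c\ge1/2$, the following also hold.*

2. **Effort.** *In every stable arrangement, $\sum_j|n_j-K_j|\le2M$, the expected total weight of unlabeled items is at most $M/N$, and*
$$W\le\min\big\{24cTM,\ 8\sqrt{cMN}\big\}.$$

3. **Representativeness.** *In every stable arrangement,*
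$$\sum_{j:\,n_j>0}w_j|\mu_j-\mu|\le\frac{12cM}{N}
\qquad\text{and}\qquad
\sum_jw_j\max_{x\in[0,1]}|C_j(x)-d(x)|\le\frac{16cM}{N}.$$

4. **Learning.** *Every coarse correlated equilibrium has $\mathbb E[W]\le8\sqrt{cMN}$. From any starting arrangement, if a uniformly random agent best-responds at each step, then $\mathbb E[W]\le9\sqrt{cMN}$ after any fixed number of steps that is at least $N\ln N$.*

We prove the theorem through five lemmas. All proofs are in Appendix B.

### 3.1 Stability

Distance on a line counts the thresholds separating two points. We can therefore view a conflict among many viewpoints as a family of two-sided conflicts, one for each threshold. Call $[0,t]$, $(t,1]$ and $[0,1]$ *camps*, and weight them by
$$\int F\,d\lambda=\frac12\int_0^1\big(F([0,t])+F((t,1])\big)\,dt+\Big(c-\frac12\Big)F([0,1]).$$
The total mass of $\lambda$ is $c+1/2$, and the camps containing any given point have mass $c$. When $c\ge1/2$, $\lambda$ is nonnegative. Define
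$$\Phi=\sum_jw_j\int\psi_j(n_j(I))\,d\lambda(I).$$

**Lemma 1.** *For every $c\ge0$, the total cost of an agent with bias $x$ is*
$$\frac12+\Phi-2\sum_jw_j\int_{I\not\ni x}\psi_j(n_j(I))\,d\lambda(I).$$

The last term does not depend on where the agents with bias $x$ are. When any group of them moves, their cost therefore changes by exactly the change in $\Phi$. Taking a minimizer of $\Phi$ proves part 1. This arrangement remains stable even if each type is commanded by its own Colonel.

### 3.2 Stable arrangements

Convexity makes $\Phi$ small when every camp is spread proportionally. A stable arrangement is only a local minimum, however, and a moving agent changes all of her camps at once. The next lemmas show that local optimality is enough. We start with head counts.

**Lemma 2.** *If $c\ge1/2$, every stable arrangement satisfies $\sum_j(n_j-K_j)_+=\sum_j(K_j-n_j)_+\le M$.*

The proof shows that one of the two most extreme agents on an overfull item would gain by moving to an underfull one.

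Next, let $d_j(x)$ be the average distance from $x$ to the elements of $S_j$. For an empty item put $d_j=d$.

**Lemma 3.** *If $c\ge1/2$, every stable arrangement satisfies*
$$\sum_jw_j\max_x|d_j(x)-d(x)|\le\frac{12cM}N
\qquad\text{and}\qquad
\sum_jw_j\max_x|C_j(x)-d_j(x)|\le\frac{4cM}N .$$

Once head counts are nearly right, each agent prefers the item whose participants disagree with her most. Stability then says that $d_j-d_i$ is at most a small error at the biases present on item $i$. A maximum principle extends this inequality to the whole scale. Since $d_j(0)=\mu_j$ and $d(0)=\mu$, Lemma 3 proves part 3.

For comparison, suppose half the agents have bias $0$ and half have bias $1$, and assign them at random to equal items with $N\gg M$. Each $\mu_j$ then has sampling error of order $\sqrt{M/N}$. For fixed $c$, the *worst* stable arrangement has average error $O(M/N)$.

The slopes of $d_j$ determine the distribution of biases on item $j$, which gives a bound on misallocated effort.

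**Lemma 4.** *If $c\ge1/2$, every stable arrangement has $W\le2M+24c(T-1)M\le 24cTM$.*

### 3.3 Mixed equilibria and learning

Let $X=\Phi-\int\varphi(\rho(I))\,d\lambda(I)$ be the excess of the potential over its value for an exactly proportional split. Let $\Gamma_{kj}$ be the amount agent $k$ saves by moving to item $j$, which is zero for her current item. Put $\Gamma=\sum_{k,j}w_j\Gamma_{kj}$.

**Lemma 5.** *If $c\ge1/2$, every arrangement satisfies*
$$0\le X\le2c,\qquad W\le4N\sqrt X,\qquad \Gamma\ge X-\frac{4cM}{N}.$$

So when much effort is misallocated, agents can gain on average just by choosing a random item. This yields part 4 and completes part 2. The square root is unavoidable.

**Proposition 1.** *Let weights be equal and $N\ge M$. If all items use the same outcome function, deterministic or randomized, then some mixed Nash equilibrium has $\mathbb E[W]\ge\sqrt{MN/10}$.*

## 4 Few types: limits on outcome functions

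The random-depth rule discounts small groups, gives minorities a share of the outcome, and randomizes. This section examines how far each feature is forced. Unless stated otherwise, weights are equal and all items use the same outcome function. We write $S+x$ for the multiset $S$ with $x$ added.

**Lemma 6.** *Let $f$ be deterministic, $S$ nonempty and $x<y$. Suppose that the four outcomes below lie in $[x,y]$ and*
$$f(S+x+y)+f(S)\ne f(S+x)+f(S+y).$$
*Place a copy of $S$ on each of items 1 and 2. Let two further agents, with biases $x$ and $y$, each choose one of these items, and fix any remaining agents on other items. The four resulting arrangements form a cycle of strictly improving moves.*

### 4.1 Two types

Give type $A$ bias $1$ and type $B$ bias $0$. Write $p(a,b)$ for the label on an item with $a$ agents of type $A$ and $b$ of type $B$. Call $p$ *neutral* if $p(a,b)+p(b,a)=1$. Call an arrangement *balanced* if each type's counts on any two items differ by at most one.

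**Theorem 2.** *Let $c\ge1/2$, and let $p$ be deterministic, neutral and independent of $N$ and $M$. The following are equivalent.*

- *For all two-type populations with $N\ge M\ge2$, a stable arrangement exists and every stable arrangement is balanced.*
- *$p(a,b)=\frac12+g(a)-g(b)$ for a strictly concave function $g$ on the nonnegative integers with $g(0)=0$.*

For example, $g(m)=m/(2m+2)$ removes the trade-off inside the original two-type model.

Any such $g$ is bounded in absolute value by $1/2$, so it is strictly increasing and stays below $1/2$. Hence $p(a,0)<1$: even a unanimous group is discounted. For $1\le a\le b$, concavity gives $g(a)\ge\frac ab g(b)$, and hence $p(a,b)\ge a/(2b)$. A minority must therefore receive at least half its proportional share.

The mean and the median both adopt unanimous opinions. Their trade-off is an instance of a general one.

**Proposition 2.** *Let $c$ and $p$ satisfy the hypotheses of Theorem 2. Suppose $p(a,0)=1$ for all $a\ge1$ and $p(a,1)$ is nondecreasing in $a$. Take two items and a single agent of type $B$. Either no stable arrangement exists for any $N\ge4$, or for all large $N$ there is one with $W\ge N-O(1)$.*

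If the rule may depend on the quota, a deterministic rule also handles two types with unequal weights.

**Proposition 3.** *For two types, arbitrary weights and $c\ge1/2$, use $p_j(a,b)=\frac12+\frac12(\psi_j(b)-\psi_j(a))$ on item $j$. This equals the mean when $a+b=K_j$. The game is acyclic, and every stable arrangement has $W\le4M$.*

We state a total bound because bounds on individual items are delicate with unequal weights. Hypothesis 1 of Donahue and Kleinberg proposes that, under the mean, each type is within one agent of its proportional share on every item. This is false. Take one item of weight $5/19$ and seven of weight $2/19$, with one agent of each type on each. A move loses at least $\frac12\cdot\frac2{19}$ and gains at most $\frac16\cdot\frac5{19}$, so the arrangement is stable. Yet each type's proportional share on the heavy item is $40/19>2$.

### 4.2 Three types

Now add moderates, with bias $1/2$. Call a deterministic $f$ *responsive* if the following holds on multisets from $\{0,\frac12,1\}$. When the ones outnumber the zeros by at least $N/20$, the label is at least $1/2$. When the zeros outnumber the ones by that much, the label is at most $1/2$. The mean and the median are responsive, and remain so if shrunk toward $1/2$.

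**Theorem 3.** *Let $M=3$, $c\ge0$ and $N=10n$ for an integer $n\ge4$. Let $f$ be any responsive deterministic outcome function, possibly depending on $N$ and $c$. Then some population with biases in $\{0,\frac12,1\}$ has either a cycle of improving moves or a stable arrangement with $W\ge N/40$.*

On these same instances with $c=1/2$, the random-depth rule is acyclic and every stable arrangement has $W\le108$, whatever $N$ is.

The obstacle is that moderates switch sides. Acyclicity forces their effect on the label to be independent of the other agents. They want to raise the label in some populations and lower it in others, so no fixed effect can always encourage them to spread out. A lottery avoids the problem because a moderate can draw probability inward from both ends at once.

Finally, among symmetric lotteries over ranks, acyclicity dictates the coin-and-depth form.

**Proposition 4.** *Fix $N$, $M\ge3$ and $c=1/2$. Suppose an item with $n$ labels publishes the $r$-th largest with probability $q(r,n)=q(n+1-r,n)$, and otherwise publishes nothing. Put $P(n)=\sum_rq(r,n)$, $P(0)=0$ and $\pi_r=P(r)-P(r-1)$. If the game is acyclic for all populations with biases in $\{0,1\}$, then*
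$$q(r,n)=\tfrac12(\pi_r+\pi_{n+1-r})\qquad\text{for }1\le r\le n\le N/2 .$$

If extra labels never make publication less likely, then on this range the rule is Definition 4 with depth distribution $\pi$.

## 5 Discussion

The conflict between stability and efficient use of effort in Private Blotto can be removed by design. Under the random-depth rule, the desire to counter opponents is what makes each item's participants representative. The platform needs no payments, no power to assign agents and no prior on their views.

The rule has costs. It publishes one participant's label, so an individual verdict can be extreme. It needs the number of agents and the item weights. Its efficiency bounds grow with $c$ and are informative when agents substantially outnumber items.

Several questions remain. Theorem 3 excludes deterministic rules that are responsive, acyclic and efficient, but not those that merely guarantee that a stable arrangement exists. Theorem 1 bounds the time to reach low misallocated effort, but not the time to reach exact stability. Finally, Lemma 3 relies on the geometry of the line, and we do not know the best representativeness guarantee for multidimensional viewpoints.

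## Appendix A: Further related works

### A.1 Blotto games and potential games

Paarporn and Marden [2026] survey Colonel Blotto games. The rules in Theorem 2 are a kind of difference-form contest; see Che and Gale [2000]. The connection between zero-sum potential games and additive separability is known [Brânzei et al., 2003], and Lemma 6 adapts the four-cycle test of Monderer and Shapley [1996]. Theorem 2 derives separability from the existence of balanced equilibria, in the spirit of the cost-sharing characterization of Gopalakrishnan et al. [2014].

The function $\Phi$ is a potential of the type introduced by Rosenthal [1973], with item–camp pairs as resources. Summing over deviations to bound coarse correlated equilibria follows the smoothness method [Roughgarden, 2015]. The quadratic $\varphi$ is closely related to the least-squares objective of Sainte-Laguë apportionment [Balinski and Young, 1982].

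### A.2 Crowdsourcing and self-selection

Kleinberg and Oren [2011] design credit so that researchers spread efficiently over projects. Their agents value credit, whereas ours value the content of the outcomes. Osborne et al. [2000] show that costly participation can drive moderates from a meeting, and Gamba et al. [2026] find a similar effect in models of Community Notes. These two papers study whether agents participate. We hold participation fixed and study where agents go.

## Appendix B: Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 1.** Fix an item $j$ and a bias $x$. For a threshold $t$, let $s(t)$ count the item's agents in whichever of $[0,t]$ and $(t,1]$ contains $x$, and let $o(t)=n_j-s(t)$.

We compute the probability that a label is published on the side opposite to $x$. Counting from the opposite end, this happens when $R\le o(t)$. Counting from $x$'s end, it happens when $s(t)<R\le n_j$. The probability is therefore
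$$\tfrac12\big(1-\psi_j(o(t))+\psi_j(s(t))-\psi_j(n_j)\big).$$
Integrating over $t$ gives the expected distance cost. Adding $c\,\psi_j(n_j)$ gives
$$C_j(x)=\frac12+\frac12\int_0^1\big(\psi_j(s(t))-\psi_j(o(t))\big)dt+\Big(c-\frac12\Big)\psi_j(n_j).\tag{1}$$
Equivalently,
$$C_j(x)=\frac12+\int_{I\ni x}\psi_j(n_j(I))\,d\lambda-\int_{I\not\ni x}\psi_j(n_j(I))\,d\lambda.$$
Multiply by $w_j$ and sum over $j$. ∎

**Marginal values.** For Lemmas 2–5 we assume $c\ge1/2$. Put $u_j(z)=(1-z/K_j)_+$ and
$$\gamma_j(m)=K_j\big(\psi_j(m)-\psi_j(m+1)\big)=2\int_m^{m+1}u_j(z)\,dz .$$
Define the value of joining $j$, and for $x\in S_i$ the loss from leaving $i$, by
$$J_j(x)=\int_{I\ni x}\gamma_j(n_j(I))\,d\lambda,\qquad L_i(x)=\int_{I\ni x}\gamma_i(n_i(I)-1)\,d\lambda .$$
By Lemma 1, an agent $k$ on item $i$ has
$$\Gamma_{kj}=\frac{J_j(\beta_k)-L_i(\beta_k)}N\qquad\text{for }j\ne i.\tag{2}$$
For $j=i$, (2) holds with "$\ge$", because $\gamma_i$ is nonincreasing.

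**Proof of Lemma 2.** Suppose that $n_i\ge K_i+1$ and $n_j<K_j-1$. Let $x\le x'$ be the smallest and largest biases on item $i$. We compare $L_i(x)+L_i(x')$ with $J_j(x)+J_j(x')$.

A camp containing both $x$ and $x'$ contains all of $S_i$. Its contribution to the first sum is zero, since $\gamma_i(n_i-1)=0$. Its integrand in the second sum is positive.

The other contributing camps come in pairs $[0,t]$ and $(t,1]$ with $x\le t<x'$. Let $a,b\ge1$ be their counts on item $i$. Then
$$\gamma_i(a-1)+\gamma_i(b-1)=2\int_0^1\big(u_i(a-1+z)+u_i(b-z)\big)dz\le2,$$
because the two arguments are nonnegative and sum to $n_i-1\ge K_i$. If $a',b'$ are their counts on item $j$, then
$$\gamma_j(a')+\gamma_j(b')=2\Big(2-\frac{n_j+1}{K_j}\Big)>2 .$$
Hence $J_j(x)+J_j(x')>L_i(x)+L_i(x')$. By (2), an agent with bias $x$ or $x'$ gains by moving, contradicting stability.

So either every surplus $n_i-K_i$ is below $1$, or every shortfall $K_j-n_j$ is at most $1$. The total surplus equals the total shortfall, so both are at most $M$. ∎

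**Proof of Lemma 3.** Put $e_j=|n_j-K_j|$ and $\eta_j=c(1+2e_j)/K_j$. By Lemma 2,
$$\sum_je_j\le2M,\qquad\sum_jw_j\eta_j\le\frac{5cM}N.\tag{3}$$

*Step 1: marginal values approximate average distances.* Suppose $n_j>0$. For $0\le m\le n_j$ and $z\ge0$,
$$\Big|u_j(z)-\Big(1-\frac m{n_j}\Big)\Big|\le\Big|\frac z{K_j}-\frac m{n_j}\Big|\le\frac{|z-m|+e_j}{K_j}.$$
Thus $\gamma_j(m)$ is within $(1+2e_j)/K_j$ of $2(1-m/n_j)$, and so is $\gamma_j(m-1)$ when $m\ge1$. Moreover,
$$\int_{I\ni x}2\Big(1-\frac{n_j(I)}{n_j}\Big)d\lambda=\int_0^1\frac{o(t)}{n_j}\,dt=d_j(x).$$
The camps containing $x$ have mass $c$. Hence $|J_j(x)-d_j(x)|\le\eta_j$ for all $x$, and $|L_j(x)-d_j(x)|\le\eta_j$ for $x\in S_j$. For nonempty items $i$ and $j$, stability now gives
$$d_j(x)-d_i(x)\le\eta_i+\eta_j\qquad\text{for }x\in S_i.\tag{4}$$

*Step 2: a maximum principle.* Between consecutive points of $S_i$, the function $d_i$ is affine, so $d_j-d_i$ is convex. To the left of $S_i$, $d_i$ has slope $-1$ and $d_j$ has slope at least $-1$, so $d_j-d_i$ is nondecreasing. Likewise it is nonincreasing to the right of $S_i$. Its maximum is therefore attained on $S_i$, and (4) holds throughout $[0,1]$. Exchanging $i$ and $j$ gives
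$$\max_x|d_j(x)-d_i(x)|\le\eta_i+\eta_j.\tag{5}$$
This also holds if either item is empty. An empty item has $\eta\ge2c\ge1$, and all these functions take values in $[0,1]$.

*Step 3: comparison with the population.* We have $d=\sum_i(n_i/N)d_i$. By Lemma 2, this differs pointwise from $\sum_iw_id_i$ by at most $M/N$. Together with (3) and (5),
$$\max_x|d_j(x)-d(x)|\le\eta_j+\frac{(5c+1)M}N.$$
The weighted sum over $j$ is at most $(10c+1)M/N\le12cM/N$.

*Step 4: costs.* Suppose $n_j>0$. If $K_j$ is replaced by $n_j$ in (1), the right side becomes $d_j(x)$, because $\varphi(s/n_j)-\varphi(o/n_j)=(o-s)/n_j$ when $s+o=n_j$. Since $\varphi$ is $2$-Lipschitz on $[0,\infty)$, this replacement changes the integral term by at most $e_j/K_j$. Also $\psi_j(n_j)\le e_j/K_j$. Thus
$$|C_j(x)-d_j(x)|\le\Big(c+\frac12\Big)\frac{e_j}{K_j}\le\frac{2c\,e_j}{K_j}.$$
For an empty item the final bound reads $|c-d(x)|\le2c$, which is true. Multiply by $w_j$, sum, and use (3). ∎

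**Proof of Lemma 4.** Let $F_j$ and $F$ be the distribution functions of the biases on item $j$ and in the population. Put $F_j=F$ for an empty item. Item $j$ contributes to the integrand of $W$ the amount
$$|n_jF_j-K_jF|+|n_j(1-F_j)-K_j(1-F)|\le e_j+2K_j|F_j-F|.$$
The derivative of $d_j-d$ is $2(F_j-F)$. It is constant on each of the $T-1$ gaps between consecutive biases, and zero outside their range. Across one gap, $d_j-d$ changes by at most $2\delta_j$, where $\delta_j=\max|d_j-d|$. Hence $\int_0^12|F_j-F|\,dt\le2(T-1)\delta_j$. By Lemmas 2 and 3,
$$W\le2M+2(T-1)N\sum_jw_j\delta_j\le2M+24c(T-1)M.\qquad∎$$

**Proof of Lemma 5.** Fix a camp $I$. Write $\rho=\rho(I)$, $m_j=n_j(I)$ and $y_j=m_j/K_j$, so that $\sum_jw_jy_j=\rho\le1$. Put
$$X(I)=\sum_jw_j\varphi(y_j)-\varphi(\rho)=\sum_jw_j\big[\varphi(y_j)-\varphi(\rho)-\varphi'(\rho)(y_j-\rho)\big].$$
Then $X=\int X(I)\,d\lambda$. Each bracket is nonnegative by convexity, so $0\le X\le\Phi\le c+\frac12\le2c$.

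When $y_j\le\rho$, the bracket equals $(\rho-y_j)^2$. By Cauchy–Schwarz,
$$\operatorname{dev}(I)=2N\sum_jw_j(\rho-y_j)_+\le2N\sqrt{X(I)}.$$
Let $\lambda_0\le\lambda$ be the probability measure obtained by dropping the term for the camp $[0,1]$. Then $W=2\int\operatorname{dev}(I)\,d\lambda_0\le4N\sqrt X$, by Jensen's inequality.

For the last claim we use two estimates:
$$\gamma_j(m)\ge2u_j(m)-\frac1{K_j},\qquad m\,\gamma_j(m-1)\le2m\,u_j(m)+1.\tag{6}$$
The first holds because $u_j$ is $(1/K_j)$-Lipschitz. In the second, the left side is read as $0$ when $m=0$. For $m\ge1$ there are three cases.

- If $m\le K_j$, then $\gamma_j(m-1)=2u_j(m)+1/K_j$ and $m/K_j\le1$.
- If $m\ge K_j+1$, then $\gamma_j(m-1)=0$.
- Otherwise $\theta=K_j-m+1$ lies in $(0,1)$ and $\gamma_j(m-1)=\theta^2/K_j$. Here $m\theta^2\le m\theta\le m-1+\theta=K_j$.

Summing (2) over agents and, with weights $w_j$, over items gives
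$$N\Gamma\ge\int\sum_j\big(\rho K_j\gamma_j(m_j)-m_j\gamma_j(m_j-1)\big)\,d\lambda .$$
By (6) and convexity of $\varphi$, the integrand is at least
$$2\sum_j(\rho K_j-m_j)u_j(m_j)-2M=N\sum_jw_j\varphi'(y_j)(y_j-\rho)-2M\ge NX(I)-2M.$$
The total mass of $\lambda$ is at most $2c$, so $\Gamma\ge X-4cM/N$. ∎

**Proof of Theorem 1.** Parts 1 and 3 were deduced from Lemmas 1 and 3 in Section 3.

In a coarse correlated equilibrium, $\mathbb E[\Gamma_{kj}]\le0$ for all $k$ and $j$. Lemma 5 gives $\mathbb E[X]\le4cM/N$, and so $\mathbb E[W]\le4N\sqrt{\mathbb E[X]}\le8\sqrt{cMN}$.

A best response by agent $k$ lowers $X$ by $\max_j\Gamma_{kj}\ge\sum_jw_j\Gamma_{kj}$. If $X_\tau$ is the excess after $\tau$ random best responses, it follows that
$$\mathbb E[X_{\tau+1}]\le\Big(1-\frac1N\Big)\mathbb E[X_\tau]+\frac{4cM}{N^2}.$$
For $\tau\ge N\ln N$ this gives $\mathbb E[X_\tau]\le2c/N+4cM/N\le5cM/N$. Since $4\sqrt5<9$, part 4 follows.

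For part 2, the head count bound is Lemma 2. The expected unlabeled weight is $\sum_jw_j\psi_j(n_j)\le\sum_j(K_j-n_j)_+/N\le M/N$. The two bounds on $W$ come from Lemma 4 and part 4. ∎

**Proof of Proposition 1.** Let all agents choose items independently and uniformly. By symmetry each agent is indifferent among items, so this is a Nash equilibrium.

The centered binomial $Z=n_j-N/M$ has variance $\sigma^2\ge N/(2M)\ge1/2$, and $\mathbb E[Z^4]\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/\sqrt{\mathbb E[Z^4]}\ge\sigma/\sqrt5$. By the triangle inequality, $W\ge\sum_j|n_j-N/M|$. Hence $\mathbb E[W]\ge M\sigma/\sqrt5\ge\sqrt{MN/10}$. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 6.** The sum of the labels on items 1 and 2 takes one value when the two agents are together and a different value when they are apart. All four labels lie in $[x,y]$. So the agent with bias $x$ strictly prefers the smaller sum, and the other strictly prefers the larger. One of them gains by joining the other, and the other gains by leaving. Four such moves return to the start. ∎

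**Proof of Theorem 2.** First suppose $p(a,b)=\frac12+g(a)-g(b)$ for some $g$. Let $a_j,b_j$ be the counts on item $j$, and put
$$\Psi=-\sum_j\big(g(a_j)+g(b_j)\big)+\Big(c-\frac12\Big)\#\{j:n_j=0\}.$$
Type $A$'s cost, multiplied by $M$, is $M/2+\Psi+2\sum_jg(b_j)$, and symmetrically for type $B$. So $\Psi/M$ is an exact potential, and its minimizers are stable.

If $g$ is strictly concave and $a_i\ge a_j+2$, moving a type $A$ agent from $i$ to $j$ empties no item and strictly lowers $\Psi$. The same holds for type $B$. Every stable arrangement is therefore balanced.

Conversely, assume the first statement. Fix $(a,b)\ne(0,0)$, and take two items with $2a+1$ agents of type $A$ and $2b+1$ of type $B$. Every balanced arrangement has the form described in Lemma 6. One of them is stable, so
$$p(a+1,b+1)+p(a,b)=p(a+1,b)+p(a,b+1).\tag{7}$$
Set $p(0,0)=1/2$. Neutrality makes (7) true at $(0,0)$ as well. Summing (7) over a rectangle gives $p(a,b)=p(a,0)+p(0,b)-\frac12$. By neutrality this is $\frac12+g(a)-g(b)$, where $g(a)=p(a,0)-\frac12$.

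Now take two items and $2m$ agents of each type, with $m\ge1$. Let $z$ be any maximizer of $g(z)+g(2m-z)$ over $\{0,\dots,2m\}$. The arrangement with counts $(z,2m-z)$ and $(2m-z,z)$ has no empty item and minimizes $\Psi$. It is stable, hence balanced, so $z=m$. Thus $m$ is the only maximizer, and $2g(m)>g(m-1)+g(m+1)$. ∎

**Proof of Proposition 2.** Note that $p(0,1)=0$ and $p(1,1)=1/2$.

Suppose $p(a+1,1)=p(a,1)$ for some $a$, which must be at least $1$. For large $N$, put $B$ and $a$ agents of type $A$ on item 1, and everyone else on item 2. A type $A$ agent moving to item 1 changes neither label. One moving to item 2 weakly lowers the first label and leaves the second unchanged. If $B$ moves, the sum of the labels changes by $p(N-1-a,1)-p(a,1)\ge0$. So the arrangement is stable, and $W\ge N-1-2a$.

Otherwise $p(a,1)$ is strictly increasing. Let $N\ge4$, and consider the item without $B$.

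- If it has at least two agents, one of them gains by joining $B$.
- If it has one agent, $B$ gains by moving there, since $p(1,1)<p(N-2,1)$.
- If it is empty, $B$ gains by moving there, since $p(N-1,1)+c>1$.

Hence no arrangement is stable. ∎

**Proof of Proposition 3.** If $a+b=K_j$, then $\psi_j(b)-\psi_j(a)=(a-b)/K_j$, so $p_j(a,b)=a/K_j$. As in Theorem 2, the game has the exact potential
$$\sum_jw_j\Big(\tfrac12\psi_j(a_j)+\tfrac12\psi_j(b_j)+\big(c-\tfrac12\big)\mathbf 1[n_j=0]\Big).$$
Suppose type $A$ is present, with population share $\rho>0$. Suppose also that $a_i\ge\rho K_i+1$ and $a_j\le\rho K_j-1$. Then $a_i\ge2$ and $\gamma_i(a_i-1)\le2(1-\rho)<\gamma_j(a_j)$. Moving one such agent from $i$ to $j$ therefore lowers the potential.

In a stable arrangement, then, either all of this type's surpluses or all of its shortfalls are below $1$. It contributes at most $2M$ to $W$, and the same holds for type $B$. ∎

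**Proof of Theorem 3.** Write $f(a,m,b)$ for the label when $a$, $m$ and $b$ agents have bias $1$, $1/2$ and $0$. Suppose for contradiction that every population with these biases is acyclic, and that all its stable arrangements have $W<N/40=n/4$. For these populations,
$$2W=\operatorname{dev}(\{0\})+\operatorname{dev}(\{\tfrac12,1\})+\operatorname{dev}(\{0,\tfrac12\})+\operatorname{dev}(\{1\}).\tag{8}$$
The triangle inequality gives $W\ge\operatorname{dev}(\{\frac12\})$.

*Step 1: $f$ is separable on a large region.* Lemma 6 applies to multisets with $1\le|S|\le5n-1$, since the remaining agents can sit on item 3. Let
$$D=\{(a,m,b):\ a,b\ge n/2,\ \ a+b\le4n,\ \ 0\le m\le n\}.$$
For $(a,m,b)\in D$ we claim that
$$f(a+1,m,b)-f(a,m,b)=f(a+1,m,0)-f(a,m,0)=f(a+1,0,0)-f(a,0,0).$$
The first equality uses Lemma 6 with $(x,y)=(0,1)$ and $S=(a,m,b')$, for each $b'<b$. The second uses it with $(x,y)=(\frac12,1)$ and $S=(a,m',0)$, for each $m'<m$. In the second case the four outcomes lie in $[\frac12,1]$ by responsiveness, since $a\ge n/2=N/20$.

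Symmetrically, the increment of $f$ in $b$ depends only on $b$. Each point of $D$ is reached from $(\lceil n/2\rceil,m,\lceil n/2\rceil)$ by increasing $a$ and $b$ within $D$. Hence there are functions $g_1,g_0,h$ with
$$f(a,m,b)=g_1(a)+h(m)+g_0(b)\qquad\text{on }D.\tag{9}$$

*Step 2: two mirror-image populations.* Let $\mathcal P^+$ have total counts $(6n,n,3n)$, and let $\mathcal P^-$ have $(3n,n,6n)$. By acyclicity $\mathcal P^+$ has a stable arrangement. Each type's deviations sum to zero over the items, so one item accounts for at most half of that type's $\operatorname{dev}$. By (8), every item satisfies
$$|a_j-2n|+|b_j-n|\le W<n/4 .$$
After any single move the left side is below $n/4+1\le n/2$. Wherever the moderates are placed, every item therefore lies in $D$ and has $a_j-b_j\ge n/2$, both before and after a single move. In particular, all labels are at least $1/2$.

Now put all $n$ moderates on item 1 and leave the other agents in place. By (9), the gain from a move by an agent with bias $0$ or $1$ is unchanged. These agents still have no improving move. Apply the same construction to $\mathcal P^-$, where all labels are at most $1/2$.

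*Step 3: one of the two arrangements is stable.* In both, a moderate who leaves item 1 changes the sum of the labels by the same amount,
$$\kappa=h(n-1)+h(1)-h(n)-h(0).$$
Her cost changes by $\kappa/3$ in $\mathcal P^+$ and by $-\kappa/3$ in $\mathcal P^-$. One of these is nonnegative, so one of the two arrangements is stable. It has $W\ge\operatorname{dev}(\{\frac12\})=4n/3$, a contradiction. ∎

**Proof of Proposition 4.** For biases in $\{0,1\}$ and $c=1/2$, the rule gives the same costs as the neutral deterministic outcome
$$p(a,b)=\sum_{r\le a}q(r,a+b)+\tfrac12\big(1-P(a+b)\big).$$
Place spare agents on item 3. Then acyclicity and Lemma 6 give (7) for $1\le a+b\le N/2-1$, and neutrality gives it at $(0,0)$. As in the proof of Theorem 2,
$$p(a,b)=\tfrac12+\tfrac12\big(P(a)-P(b)\big)\qquad\text{for }a+b\le N/2.$$
Therefore $q(r,n)=p(r,n-r)-p(r-1,n-r+1)=\frac12(\pi_r+\pi_{n+1-r})$. ∎
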